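# BOOTSTRAP BANDS OF ARBITRARY SHAPE FOR MEANS OF MONOTONE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We find the exact order of the worst-case coverage error of Efron's bootstrap confidence bands, of arbitrary nonrandom shape, for the means of countably many monotone functions of a real observation. If the standardized functions have $L^p$ norms at most $b$, where $p>2$ and $b\ge2$, then at any fixed level and for large $n$ this order is $\min\{1,\ bn^{1/p-1/2}(\log b)^{1/4}\}$. The logarithm disappears for convexly ordered families. In general, a band can have coverage tending to zero while all the pointwise intervals are uniformly asymptotically correct. For $p<4$ the general upper bound also holds for the standardized band.

*Key words and phrases.* Bootstrap, confidence band, coverage error, weighted approximation, Gaussian surface area.

## 1. Introduction and discussion

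Bickel and Freedman (1981) showed that the bootstrap of Efron (1979) yields asymptotically correct confidence bands for a distribution function. Csörgő and Mason (1989) extended this to many other statistical functions, using weighted approximations and the empirical process indexed by differences of monotone functions.

They observed that their approximation survives when the Gaussian supremum diverges, but their passage to coverage probabilities needs a bounded limit process. Their standardized band is justified only where the standard deviation stays away from zero and infinity. The choice of shape and the speed of convergence were left to case-by-case study. We ask whether monotonicity makes such study unnecessary. *If the bootstrap works at every point, does it work for every band?*

Let $X,X_1,\dots,X_n$ be independent with distribution function $F$. Let $h_t$, $t\in I$, be kernels that are monotone on an interval carrying $F$. Their direction may depend on $t$. The set $I$ is countable, which is no restriction for separable processes, and everything may change with $n$. Put
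$$R(t)=Eh_t(X),\qquad R_n(t)=n^{-1}\sum_{i=1}^nh_t(X_i),\qquad \sigma^2(t)=\operatorname{Var}h_t(X)>0,$$
and let $\sigma_n^2(t)$ be the sample variance with divisor $n$. Let $R_n^*$ be computed from a resample of size $n$, and let $P^*$ and $E^*$ be conditional on the sample. Write $r_n=n^{1/2}(R_n-R)$ and $r_n^*=n^{1/2}(R_n^*-R_n)$.

The bootstrap band of shape $w$ and level $1-\alpha$ is $R_n\pm c_nn^{-1/2}w$, where
$$c_n=\inf\{x\ge0:\ P^*\{|r_n^*(t)|\le xw(t),\ t\in I\}\ge1-\alpha\}.$$
Its coverage probability is
$$\mathrm{CP}_n(w)=P\{|r_n(t)|\le c_nw(t),\ t\in I\}.$$
The constant-width band has $w\equiv1$, and the standardized band has $w=\sigma_n$. By a *nonrandom shape* we mean a nonrandom $w$ with $\inf_t w(t)/\sigma(t)>0$. This only keeps $c_n$ finite, and no bound will depend on the infimum.

Our one quantitative assumption is pointwise. For some $p>2$ and $b\ge1$,
$$\big(E|h_t(X)-R(t)|^p\big)^{1/p}\le b\,\sigma(t),\qquad t\in I.\tag{1.1}$$
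Throughout,
$$\varepsilon=bn^{1/p-1/2},\qquad L=1+\log b,$$
so that $\varepsilon^p$ bounds the Lyapunov ratio at each $t$.

Our principal result, contained in Theorems 4.1 and 6.1, is that for fixed $p$ and $\alpha$, uniformly in $b\ge2$ and $n\ge n_0(p,\alpha)$,
$$\sup\big|\mathrm{CP}_n(w)-(1-\alpha)\big|\asymp\min\{1,\ \varepsilon L^{1/4}\}.\tag{1.2}$$
The supremum is over all $F$, all monotone families satisfying (1.1) and all nonrandom shapes. The same order is exact for the normal approximation over all bands. In particular, we obtain a sharp dimension-free Berry–Esseen theorem over rectangles for comonotone random vectors.

Thus the answer to our question is no, but only by a factor $(\log n)^{1/4}$. Pointwise intervals are valid when $\varepsilon\to0$, whereas the supremum in (1.2) tends to zero if and only if $\varepsilon(\log n)^{1/4}\to0$. If $\varepsilon(\log n)^{1/4}\to\infty$, the coverage of both the constant-width and the standardized band can tend to zero (Theorem 6.2).

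For the usual examples the answer is yes. Make all the kernels nondecreasing by changes of sign. Call the family *convexly ordered* if any two kernels can be labelled $g,h$ so that, for every $a>0$, the function $h-ag$ is first nonincreasing and then nondecreasing, either part possibly being absent. The kernels $\mathbf 1\{x\le t\}$, $e^{tx}$, $(x-t)^+$ and $x\wedge t$ each form such a family. Over convexly ordered families, (1.2) holds without $L^{1/4}$.

Chernozhukov, Chetverikov and Kato (2016) dispensed with a limit process for classes of Vapnik–Chervonenkis type, and Cattaneo, Masini and Underwood (2026) give higher-order bootstrap couplings for such classes. The monotone functions are not of this type. For $d$ arbitrary coordinates, the theory of Chernozhukov, Chetverikov and Kato (2017) has reached rates near $n^{-1/2}$ without covariance restrictions [Lopes and Masini (2026); Chernozhukov, Chetverikov, Kato and Koike (2026)]. These bounds depend on $d$.

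Dimension-free bounds are available under variance decay [Lopes, Lin and Müller (2020)]. Closest to our aim are the entropy-free bounds of Giessing (2023). They have leading order $n^{-1/6}$ and involve the third moment of an envelope and the variance of the Gaussian supremum, so they depend on the shape. The exponent $1/6$, which is our case $p=3$, is also familiar in Banach spaces [Paulauskas and Račkauskas (1989)]. We know of no earlier bound with the uniformity of (1.2), nor of a matching lower bound for the coverage error.

The exponent $1/4$ has a geometric origin. Ball (1993) proved that a convex set in $\mathbb R^d$ has Gaussian surface area $O(d^{1/4})$, and Nazarov (2003) proved this sharp. In the Appendix we replace $d$ by the statistical dimension of a cone containing the normals. For monotone functions satisfying (1.1), that dimension is $O(L)$.

We consider only means and resamples of size $n$. For the standardized band we prove the upper bound $C\varepsilon L^{1/4}$ when $p<4$, and the failure mentioned above for all $p$. We do not prove a matching lower bound for that band when $\varepsilon L^{1/4}$ is small.

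## 2. Weighted approximations with the tails set aside

Constants $C,c>0$ depend only on $p$ and on the order $q$ of the moment under discussion, unless stated otherwise. We write $\|f\|_p$ for the norm in $L^p(0,1)$, $|\xi|_q=(E|\xi|^q)^{1/q}$, $\|z\|$ for the maximum norm of a vector, and $\bar s=s\wedge(1-s)$.

Let $U_1,\dots,U_n$ be independent uniform variables, with empirical distribution function $G_n$ and empirical process $\alpha_n$. Let $\alpha_{m,n}$ be the bootstrapped empirical process for resample size $m$, and put $\alpha_n^*=\alpha_{n,n}$. As in Csörgő and Mason (1989), we may write $\alpha_{m,n}=e_m\circ G_n$, with $e_m$ an independent uniform empirical process. The letter $B$ denotes a Brownian bridge.

The inequalities of Doob and Rosenthal give, for $0<v\le1$, $q\ge2$ and $D=\alpha_n,\alpha_n^*$ or $B$,
$$\Big|\sup_{\bar s\le v}|D(s)|\Big|_q\le Cv^{1/q}.\tag{2.1}$$
For $D=B$ the right side can be replaced by $Cv^{1/2}$.

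Monotone functions on $(0,1)$ are taken left-continuous, and $D(f)=\int f\,dD=-\int D\,df$. Such a function satisfies $|f(s)|\le\|f\|_p\,\bar s^{-1/p}$. If $f$ is monotone, $|f(s)|\le\beta\bar s^{-\kappa}$ with $0<\kappa\le 1$, and $0<a\le1$, then splitting the integral into dyadic shells gives
$$|D(f)|\le C\beta\sum_{j\in\mathbb Z:\ 2^ja\le1}(2^ja)^{-\kappa}\sup_{\bar s\le2^ja}|D(s)|.\tag{2.2}$$
Only the terms $j\ge0$ are needed if also $|f|\le\beta a^{-\kappa}$. Only the terms $j\le0$ are needed if $f$ is constant on $(a,1-a)$.

The first lemma is a local moment version of the approximation of Csörgő, Horváth and Kokoszka (2000). We need a bridge that is independent of the sample, so we include a proof by the same dyadic principle.

**LEMMA 2.1.** *Let $n/2\le m\le2n$ and $q\ge2$. On an extended probability space there are bridges $B$ and $B^*$, with $B^*$ independent of the sample, such that for $D=\alpha_n-B$ and for $D=\alpha_{m,n}-B^*$,*
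$$\Big|\sup_{\bar s\le v}|D(s)|\Big|_q\le Cn^{-1/2}(1+nv)^{2/q},\qquad0<v\le1.\tag{2.3}$$

**PROOF.** Mason and van Zwet (1987, Theorem 1) construct $B$ so that, with universal constants,
$$P\Big\{\sup_{\bar s\le d/n}n^{1/2}|\alpha_n(s)-B(s)|>C\log d+x\Big\}\le Ce^{-cx},\qquad1\le d\le n,\ x>0.$$
This settles the first case. Attach such a bridge $\tilde B$ to $e_m$. Conditioning on the sample gives (2.3) for $\alpha_{m,n}-\tilde B\circ G_n$. It remains to couple $\tilde B\circ G_n$ with a bridge independent of the sample.

For a probability measure $\mu$ and a dyadic interval $J$ with halves $J_0,J_1$, let
$$\psi_J^\mu=\Big(\frac{\mu(J_0)\mu(J_1)}{\mu(J)}\Big)^{1/2}\Big(\frac{\mathbf 1_{J_0}}{\mu(J_0)}-\frac{\mathbf 1_{J_1}}{\mu(J_1)}\Big),$$
with $\psi_J^\mu=0$ if either half has measure zero. The nonzero $\psi_J^\mu$ form an orthonormal basis of the mean-zero functions in $L^2(\mu)$. Take independent standard normal variables $Z_J$, independent of the sample, and put
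$$B^\mu(s)=\sum_JZ_J\int_{(0,s]}\psi_J^\mu\,d\mu.$$
Lebesgue measure gives a bridge $B^*$. Given the sample, $B^{G_n}$ has the law of $\tilde B\circ G_n$, so we may identify the two. Put $D_n=n^{1/2}(B^{G_n}-B^*)$ and $D_0=0$.

Let $N_0,N_1$ count the observations in the two halves of $(0,1]$, and let $Z=Z_{(0,1]}$. Primes denote the corresponding objects for the rescaled left half. For $0\le u\le1$ we have $D_n(u/2)=D'_{N_0}(u)+\zeta(u)$, where
$$\zeta(u)=Z\big\{(N_0N_1/n)^{1/2}G'(u)-n^{1/2}u/2\big\}+\big\{N_0^{1/2}-(n/2)^{1/2}\big\}B'(u).$$
With $\nu=n^{-1/2}|N_0-n/2|$,
$$|\zeta(u)|\le|Z|\big(|\alpha'(u)|+\nu u\big)+2\nu|B'(u)|.$$
Hence, by (2.1),
$$\Big|\sup_{u\le v}|\zeta(u)|\Big|_q\le Cv^{1/q}.\tag{2.4}$$

The right half is symmetric. The finite numbers $\vartheta_n=\big|\sup|D_n|\big|_q$ therefore satisfy
$$\vartheta_n\le(2E\vartheta_{N_0}^q)^{1/q}+C.$$
Since $2EN_0^2\le3n^2/4$ for $n\ge2$, the quantity $A=\max_{1\le j\le n}\vartheta_jj^{-2/q}$ satisfies $A\le\max\{\vartheta_1,(3/4)^{1/q}A+C\}$. Thus $\vartheta_n\le Cn^{2/q}$.

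Finally, iterate the decomposition $j$ times along the leftmost intervals and use (2.4). With $N$ binomial $(n,2^{-j})$,
$$\Big|\sup_{s\le2^{-j}}|D_n(s)|\Big|_q\le(E\vartheta_N^q)^{1/q}+C\sum_{i=0}^{j-1}2^{-i/q}\le C(1+n2^{-j})^{2/q}.$$
The same holds at the right endpoint. □

For $1\le k\le n/8$ put $a=k/n$. We call $(a,1-a]$ the *middle* and its complement the *tails* at level $k$. Let $N_k$ count the observations in the tails, and let $\mathcal E_k$ be generated by their indices and values. If $\mu_f$ is the average of $f$ over the middle, write
$$f-\mu_f=f^\circ+f^\dagger,$$
with $f^\circ$ supported in the middle and $f^\dagger$ in the tails. Put $\hat f(u)=f^\circ(a+(1-2a)u)$.

If $f$ is nondecreasing, so are $\hat f$ and $f^\dagger$. Also $\|f^\circ\|_p\vee\|f^\dagger\|_p\le3\|f\|_p$. For a finite class $\mathcal F$, define vectors indexed by $f\in\mathcal F$:
$$V_k=(\alpha_n(f^\dagger)),\qquad V_k^*=(\alpha_n^*(f^\dagger)),\qquad W_k=(B(f^\dagger)).$$
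The vector $V_k$ and the $P^*$-law of $V_k^*$ are $\mathcal E_k$-measurable. By orthogonality, $W_k$ is independent of $(B(f^\circ))$.

**LEMMA 2.2.** *Let $\mathcal F$ be a finite class of nondecreasing functions with $\|f\|_p\le b$, and let $q\ge4p$. There are copies $Y_k,Y_k^*$ of $(B(f^\circ))$, with $Y_k$ independent of $\mathcal E_k$ and $Y_k^*$ independent of $(U_1,\dots,U_n,V_k^*)$, such that*
$$\big|\,\|\alpha_n-Y_k-V_k\|\,\big|_q+\big|\,\|\alpha_n^*-Y_k^*-V_k^*\|\,\big|_q\le C\varepsilon k^{-1/(2p)}.\tag{2.5}$$
*Moreover,*
$$\big|\,\|V_k\|+\|V_k^*\|+\|W_k\|\,\big|_2\le C\varepsilon k^{1/2}.\tag{2.6}$$

**PROOF.** The bound (2.6) follows from (2.1) with $q=2$ and the terms $j\le0$ of (2.2).

For (2.5), condition on $\mathcal E_k$ and on the resampling multiplicities of the tail observations. The rescaled middle observations form a uniform sample of size $n'=n-N_k$, and the remaining $m'$ draws form a resample from it. Denote their processes by $\alpha'$ and $\alpha'^*$. Then
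$$\alpha_n(f^\circ)=\Big(\frac{n'}n\Big)^{1/2}\alpha'(\hat f),\qquad \alpha_n^*(f^\circ)=\Big(\frac{m'}n\Big)^{1/2}\alpha'^*(\hat f)+\frac{m'-n'}{(nn')^{1/2}}\alpha'(\hat f).\tag{2.7}$$
If $n'\wedge m'\ge n/2$, construct $B,B^*$ conditionally by Lemma 2.1. Otherwise take independent bridges. The vectors
$$Y_k=(1-2a)^{1/2}(B(\hat f)),\qquad Y_k^*=(1-2a)^{1/2}(B^*(\hat f))$$
have the stated laws and independence properties.

By Hoeffding's inequality, $P\{n'\wedge m'<n/2\}\le2e^{-cn}$. The left sides of (2.7) are bounded by $Cbn$. This event therefore contributes at most $Cbn^{-1/2}$ to (2.5).

On the complementary event we use $|\hat f(u)|\le3b(a\vee\bar u)^{-1/p}$. By (2.2) and (2.3), the conditional $L^q$ norms of $\max_f|(\alpha'-B)(\hat f)|$ and $\max_f|(\alpha'^*-B^*)(\hat f)|$ are at most
$$C\varepsilon\sum_{j\ge0}(2^jk)^{2/q-1/p}\le C\varepsilon k^{-1/(2p)}.$$
By (2.1) and (2.2), those of $\max_f|B(\hat f)|$ and $\max_f|B^*(\hat f)|$ are at most $Cb$. The same then holds for $\max_f|\alpha'(\hat f)|$.

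On this event the three coefficients in (2.7) differ from $(1-2a)^{1/2}$, $(1-2a)^{1/2}$ and $0$ by $O(n^{-1/2})$ in $L^q$. Since $bn^{-1/2}\le\varepsilon k^{-1/(2p)}$, (2.5) follows. □

## 3. The Brownian bridge indexed by monotone functions

A finite family $\mathcal F$ of nondecreasing mean-zero functions is a *$b$-class* if $\|f\|_2\ge1$ and $\|f\|_p\le b$ for all its members. It is *$K$-guided*, where $K\ge1$, if it can be partitioned into groups $\mathcal F_j$, with unit vectors $e_j\in L^2$, so that
$$\langle e_j,f\rangle\ge\|f\|_2/K\quad(f\in\mathcal F_j),\qquad\sum_j\max_{f\in\mathcal F_j}\|f\|_2^{-1}\le K.\tag{3.1}$$
We treat two cases together. For a general $b$-class put $\gamma=L^{1/4}$. For a $K$-guided $b$-class put $\gamma=1$ and allow constants to depend on $K$.

A *band* is a set $A=\{z:y_f^-\le z_f\le y_f^+,\ f\in\mathcal F\}$ with arbitrary, possibly infinite, limits. Moving every limit outward by $x$ gives $A^x$. The band is *symmetric* if $y_f^+=-y_f^->0$ for all $f$.

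**LEMMA 3.1.** *For a $b$-class, a band $A$ and $x\ge0$,*
$$P\{B\in A^x\}-P\{B\in A\}\le C\gamma x.\tag{3.2}$$
*In particular, $z\mapsto P\{B+z\in A\}$ is $C\gamma$-Lipschitz in the maximum norm. If $A$ is symmetric, then*
$$P\{B\in e^xA\}-P\{B\in A\}\le CL^{1/2}x.\tag{3.3}$$

**PROOF.** By a union bound and the symmetry of $B$, it suffices to consider upper limits only.

In the guided case, (3.2) can be proved group by group. We may assume $e_j$ has mean zero. Given the component of $B$ orthogonal to $e_j$, the constraints from $\mathcal F_j$ confine $B(e_j)$ to a half-line. Its endpoint moves by at most $Kx\max_{\mathcal F_j}\|f\|_2^{-1}$. Summing over $j$ gives (3.2).

In general, let $\mathcal C$ be the convex cone generated by the unit vectors $\ell=f/\|f\|_2$. Their inner products are nonnegative, since they are nondecreasing and centered. By Proposition A in the Appendix, it is enough to prove
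$$E\big(\sup\{B(g):g\in\mathcal C,\ \|g\|_2\le1\}\big)^2\le CL.\tag{3.4}$$
Hölder's inequality gives $\|\ell\|_1\ge b^{-p/(p-2)}$. Therefore
$$\int\ell(s)\operatorname{sgn}(s-\tfrac12)\,ds=\|\ell-\ell(\tfrac12)\|_1\ge\tfrac12\|\ell\|_1\ge\tfrac12b^{-p/(p-2)}.$$
If $g=\sum c_\ell\ell$ with $c_\ell\ge0$ and $\|g\|_2\le1$, it follows that $\sum c_\ell\le2b^{p/(p-2)}$. Hence $\|g\|_p\le b_1:=2b^{1+p/(p-2)}$.

Now $|B(g)|\le\sum_{j\ge1}a_jS_j$, where
$$S_j=2^{j/2}\sup_{\bar s\le2^{-j}}|B(s)|,\qquad a_j=2^{-j/2}\{g(1-2^{-j-1})-g(2^{-j-1})\}.$$
We have $ES_j^2\le C$. Monotonicity gives $\sum a_j^2\le8\|g\|_2^2$ and $a_j\le Cb_12^{-j(1/2-1/p)}$. For a suitable integer $j_0\le CL$, therefore,
$$|B(g)|\le C\Big(\sum_{j\le j_0}S_j^2\Big)^{1/2}+C\sum_{j>j_0}2^{-(j-j_0)(1/2-1/p)}S_j.$$
This proves (3.4). □

**LEMMA 3.2.** *A convexly ordered $b$-class with $\|f\|_p=b$ for every $f$ is $K$-guided, with $K$ depending only on $p$.*

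**PROOF.** Put $\ell=f/\|f\|_2$, $\ell_\pm=(\ell-\ell(\frac12))^\pm$ and $\beta(\ell)=\|\ell_+\|_p\vee\|\ell_-\|_p$. Then
$$\tfrac12\le\beta(\ell)\le3b,\qquad\|f\|_2^{-1}=\|\ell\|_p/b\le4\beta(\ell)/b.$$
Group the functions by the power of two $\beta$ for which $\beta/2<\beta(\ell)\le\beta$, and by the sign attaining the maximum in $\beta(\ell)$. The sum in (3.1) is then bounded by a geometric series. By reflection, it suffices to find a unit vector for a group with $\beta(\ell)=\|\ell_+\|_p$.

Let $v=\frac14(2\beta)^{-2p/(p-2)}$, and let $e$ be the standardized indicator of $(1-v,1)$. Take two members of the group. They can be labelled $\ell,\ell'$ so that $d\ell'\le4\,d\ell$ on an initial interval $J_1$ and $d\ell'\ge4\,d\ell$ on its complement $J_2$.

By Hoeffding's covariance formula, the covariance of two nondecreasing functions increases with each of their Stieltjes measures. In particular, $J_1$ is nonempty, because the variances are equal. Split $\ell=\ell_1+\ell_2$ and $\ell'=\ell_1'+\ell_2'$ by restricting the measures to $J_1$ and $J_2$, with $\ell_2,\ell_2'$ vanishing near $0$.

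If $\operatorname{Var}\ell_1'\ge1/4$, then $\langle\ell,\ell'\rangle\ge\frac14\operatorname{Var}\ell_1'\ge1/16$.

Otherwise $\|\ell_2'\|_2\ge1/2$. If $|J_2|<1/2$, then $0\le\ell_2'\le\ell'_+$, and Hölder's inequality gives $1/2\le\beta|J_2|^{1/2-1/p}$. So in any case $|J_2|\ge v$, and $\ell_1$ is constant on $(1-v,1)$.

Since $(\ell_2)_+\le\ell'_+/4$, we have $\|(\ell_1)_+\|_p\ge\beta/4$. On the other hand, $\|(\ell_1)_+\|_2^2\le1+\ell(\frac12)^2\le3$. Hence
$$\sup(\ell_1)_+\ge c\beta^{p/(p-2)}\ge cv^{-1/2}.$$
Thus $\ell_+\ge cv^{-1/2}$ on $(1-v,1)$, and
$$\langle\ell,e\rangle\ge\tfrac12v^{-1/2}\int_{1-v}^1\ell_+\ge c_0>0.$$

Choose a member $\ell_0$ with $\langle\ell_0,e\rangle<c_0$, or put $\ell_0=0$ if there is none. By the two alternatives, $\langle e+\ell_0,\ell\rangle\ge c_0\wedge\frac1{16}$ throughout the group. Normalizing $e+\ell_0$ completes the proof. □

## 4. Bootstrap bands on the real line

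Let $\mathscr G$ be the centered Gaussian process on $I$ with the covariance of $r_n$. Taking suprema over all bands in $\mathbb R^I$, put
$$\Delta_n=\sup_A|P\{r_n\in A\}-P\{\mathscr G\in A\}|,\qquad\Delta_n^*=\sup_A|P^*\{r_n^*\in A\}-P\{\mathscr G\in A\}|.$$

**THEOREM 4.1.** *Let a countable monotone family satisfy (1.1). Put $\eta=\varepsilon L^{1/4}$ in general, and $\eta=\varepsilon$ if the family is convexly ordered. With $C$ depending only on $p$, the following hold for every $n\ge1$ and $0<\alpha<1$.*

*(i) $\Delta_n+E\Delta_n^*\le C\eta$.*

*(ii) $|\mathrm{CP}_n(w)-(1-\alpha)|\le C\eta$ for every nonrandom shape $w$.*

*(iii) If $p<4$, then $|\mathrm{CP}_n(\sigma_n)-(1-\alpha)|\le C\varepsilon L^{1/4}$.*

Markov's inequality applied to (i) would give only $C\eta^{1/2}$ in (ii). To avoid this loss, we show that a large value of $\Delta_n^*$ is caused by a few extreme observations. Conditioning on those observations hardly changes the law of $r_n$.

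**PROOF.** Write $X_i=Q(U_i)$, with $Q$ the quantile function of $F$. Until Step 4, let $I$ be finite. Center the functions $h_t\circ Q$ and rescale them to be nondecreasing with $L^p$ norm $b$. This maps bands to bands and produces a $b$-class $\mathcal F$. In the ordered case it is guided, by Lemma 3.2.

Steps 1–3 apply to any $b$-class, or any guided one, with $\eta=\gamma\varepsilon$. We may assume that $\varepsilon$ is below a small constant.

*Step 1: A Gaussian middle.* Let $k_*=2^{j_*}$ be the largest power of two not exceeding $\varepsilon^{-2/(p-2)}$. Then $k_*\le n^{1/p}\le n/8$. At every level $k\le k_*$, Hölder's inequality gives
$$\|f-f^\circ\|_2\le Cb(k/n)^{1/2-1/p}\le C\varepsilon^{1-1/p}.$$
Since $f^\circ$ is an orthogonal projection of $f$, it follows that
$$\{2\hat f\}\text{ is an }8b\text{-class, and is }2K\text{-guided if }\mathcal F\text{ is }K\text{-guided.}\tag{4.1}$$
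Thus Lemma 3.1 applies to $Y_k$.

At level $k_*$ we omit subscripts. Put
$$\varphi_A(z)=P\{Y+z\in A\},\qquad\tau=\frac1{2p(p-2)},\qquad\varepsilon'=\varepsilon^{1+\tau}.$$
The function $\varphi_A$ is $C\gamma$-Lipschitz, and $P\{B\in A\}=E\varphi_A(W)$. The right side of (2.5) is at most $C\varepsilon^{1+2\tau}$. Taking $q$ large, each coupling error therefore exceeds $\varepsilon'$ with probability at most $C\varepsilon'^2$. By (3.2), simultaneously for all bands,
$$\begin{aligned}|P\{\alpha_n\in A\mid\mathcal E\}-\varphi_A(V)|&\le C\gamma\varepsilon'+\pi,\\|P^*\{\alpha_n^*\in A\}-E^*\varphi_A(V^*)|&\le C\gamma\varepsilon'+\pi^*,\end{aligned}\tag{4.2}$$
where $\pi,\pi^*\ge0$ and $E(\pi+\pi^*)\le C\varepsilon'^2$.

*Step 2: The tails.* Let $\mathsf d$ be the Kantorovich distance for the maximum norm. The tail parts $g=f^\dagger$ at level $k_*$ are nondecreasing with $\|g\|_p\le3b$. We apply Lemma 2.2 to this new class at the levels $2^j$, $0\le j\le j_*$.

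At level $1$, (2.5) and (2.6) show that the laws of $V$ and $W$ are within $\mathsf d$-distance $C\varepsilon$. With (4.2), this gives $\Delta_n\le C\eta$.

At level $2^j$, convolve the law of $(B(g^\circ))$ with the $P^*$-law of $(\alpha_n^*(g^\dagger))$. Let $\rho_j$ be the $\mathsf d$-distance of this convolution from the law of $W$. It is $\mathcal E_{2^j}$-measurable. At level $k_*$ we have $g^\circ=0$, so $\rho:=\rho_{j_*}$ is the distance between the $P^*$-law of $V^*$ and the law of $W$. By (2.6), (2.5) and the triangle inequality,
$$|\rho_0|_2\le C\varepsilon,\qquad|\rho-\rho_j|_q\le C\varepsilon2^{-j/(2p)}.\tag{4.3}$$
By (4.2),
$$\Delta_n^*\le C\eta+\pi^*+C\gamma\rho.\tag{4.4}$$
Hence $E\Delta_n^*\le C\eta$.

*Step 3: The joint behavior of the statistic and the error.* For a symmetric band $A$ with finite limits, put $T=\inf\{x>0:\alpha_n\in xA\}$ and $H(x)=P\{B\in xA\}$. We claim that
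$$P\{|H(T)-u|\le\Delta_n^*+y\}\le C(\eta+y),\qquad0<u<1,\ y\ge0.\tag{4.5}$$

First, for $k\le k_*$,
$$\sup_x|P\{T\le x\mid\mathcal E_k\}-H(x)|\le C\eta\zeta_k,\qquad\zeta_k=k+N_k+\frac{\|V_k\|+E\|W_k\|}{\varepsilon}.\tag{4.6}$$
This is trivial if $N_k>n/2$, because $n\varepsilon\ge1$. Otherwise apply the bound for $\Delta_n$ conditionally to the middle sample, using (2.7) and (4.1). At cost $C\eta$, it replaces $\alpha_n$ by $\kappa Y_k+V_k$, where $\kappa^2=(n-N_k)/(n-2k)$.

By Lemma 3.1, removing $V_k$ costs $C\gamma\|V_k\|$. Replacing $\kappa$ by $1$ then costs $CL^{1/2}(k+N_k)/n\le C\varepsilon(k+N_k)$. Finally, adding an independent $W_k$ costs $C\gamma E\|W_k\|$. This proves (4.6). By (2.6), $|\zeta_k|_2\le Ck$.

Next put $\xi_0=\rho_0/\varepsilon$ and $\xi_j=2^{j/(4p)}|\rho_j-\rho_{j-1}|/\varepsilon$ for $1\le j\le j_*$. Then $\xi_j$ is $\mathcal E_{2^j}$-measurable and $\rho\le C\varepsilon\max_j\xi_j$. From (4.3) with $q=16p$,
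$$|\xi_j|_2\le C,\qquad P\{\xi_j>1\}\le C2^{-4j}.$$
By (4.4), the probability in (4.5) is at most
$$P\{\pi^*>\eta\}+P\{|H(T)-u|\le y+C\eta\}+\sum_jP\{\xi_j>1,\ |H(T)-u|\le y+C\eta\xi_j\}.$$
The first two terms are $O(\eta+y)$, since $H$ is continuous and $\Delta_n\le C\eta$. Conditioning on $\mathcal E_{2^j}$ and using (4.6) and the Cauchy–Schwarz inequality, the $j$th summand is at most
$$CE\big[(y+\eta\xi_j+\eta\zeta_{2^j})\mathbf 1\{\xi_j>1\}\big]\le C(y+\eta)2^{-j}.$$
This proves (4.5).

*Step 4: Passage to coverage.* Exhaust a countable $I$ by finite sets. The finite versions of $\Delta_n$ and $\Delta_n^*$ increase to the full ones, which proves (i).

Put $T=\sup_t|r_n(t)|/w(t)$, and let $H$ be the distribution function of $\sup_t|\mathscr G(t)|/w(t)$. Both suprema are finite by (2.1) and (2.2). Inequality (3.3) passes to the limit, so $H$ is continuous and its finite versions converge to it uniformly. Consequently (4.5) holds for $I$ as well: apply Fatou's lemma to its finite versions with $y+\eta$ in place of $y$.

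If $H(T)<1-\alpha-\Delta_n^*$, then $T\le c_n$. If $H(T)>1-\alpha+\Delta_n^*$, then $T>c_n$. Hence
$$|\mathrm{CP}_n(w)-(1-\alpha)|\le\Delta_n+P\{|H(T)-(1-\alpha)|\le\Delta_n^*\}\le C\eta.$$
This proves (ii).

*Step 5: Standardization.* Let $p<4$. We claim that
$$E\sup_t|\sigma_n^2(t)/\sigma^2(t)-1|\le C\varepsilon^2.\tag{4.7}$$
For a standardized function $\ell$, the difference inside equals $n^{-1/2}\alpha_n(\ell^2)-n^{-1}\alpha_n(\ell)^2$. By (2.1) and (2.2), the second term contributes at most $Cb^2/n\le C\varepsilon^2$.

For the first, write $\ell^2=(\ell^+)^2+(\ell^-)^2$. Both summands are monotone and bounded by $b^2\bar s^{-2/p}$. Winsorize them at $1/n$ and $1-1/n$. The remainders contribute at most $Cb^2\int_0^{1/n}s^{-2/p}\,ds\le C\varepsilon^2$. By (2.1) and (2.2), the Winsorized parts contribute at most
$$Cb^2n^{-1/2}\sum_{j\ge0}(2^j/n)^{1/2-2/p}\le C\varepsilon^2.$$
This proves (4.7).

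Put $\theta=\varepsilon L^{-1/4}$. Outside an event of probability $C\varepsilon L^{1/4}$, we have $e^{-\theta}\le\sigma_n/\sigma\le e^\theta$ on $I$. The half-widths of the standardized band are then within factors $e^{\pm2\theta}$ of those for $w=\sigma$. By (3.3),
$$|H(e^{\pm2\theta}T)-H(T)|\le C\varepsilon L^{1/4}.$$
Repeating Step 4 with $y=C\varepsilon L^{1/4}$ in (4.5) proves (iii). □

## 5. Examples: Distribution and generating functions

**EXAMPLE 1.** Take $h_t(x)=\mathbf 1\{x\le t\}$ on a countable set where $k/n\le F(t)\le1-k/n$. The family is convexly ordered, and (1.1) holds with $b=(2n/k)^{1/2-1/p}$. Every nonrandom shape therefore has coverage error at most $Ck^{1/p-1/2}$, for each $p>2$. Validity needs only $k\to\infty$, with no Chibisov–O'Reilly condition on the weight.

**EXAMPLE 2.** For the moment generating function of a standard normal variable on $(0,t_n]$, (1.1) holds with $b=C\exp\{(p-2)t_n^2/2\}$. Suppose $t_n^2\le a\log n$ with $a<1/2$, and choose $p$ close to $2$. Then the constant-width and standardized bands both have polynomially small coverage error. Here $\sigma$ is bounded away from neither zero nor infinity.

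**EXAMPLE 3.** Csörgő and Mason (1989) drew 90% bands for the probability generating function of the horsekick data, on a set containing $t=0.1$. They asked whether $n=20$ is large enough for distributions near Poisson$(10)$. At $t=0.1$ the Lyapunov ratio is large, and a direct calculation shows that the standardized band fails.

By the Cauchy–Schwarz inequality, $r_n^*(t)^2\le\sigma_n^2(t)\sum_i(M_i-1)^2$ for all $t$, where the $M_i$ are the resampling multiplicities. The sum has mean $19$ and variance $36.1$. Cantelli's inequality gives $c_n^2\le38$, so $c_nn^{-1/2}<1.4$.

Under Poisson$(10)$, with probability exceeding $0.81$, all 20 observations are at least $4$ and at most eight of them equal $4$. On this event $R_n(0.1)$ and $\sigma_n(0.1)$ are both at most $0.5\cdot10^{-4}$. The upper limit of the band is then at most
$$1.2\cdot10^{-4}<e^{-9}=R(0.1).$$
Thus the standardized 90% band has true coverage below $0.19$.

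## 6. Sharpness of the bounds

**THEOREM 6.1.** *For $p>2$ and $0<\alpha<1$ there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $b\ge2$, some finite monotone family satisfying (1.1), with $F$ uniform, has*
$$\mathrm{CP}_n(1)-(1-\alpha)\ge c\min\{1,\varepsilon L^{1/4}\}.$$
*Some finite convexly ordered family satisfying (1.1) has the same property with $c\min\{1,\varepsilon\}$ on the right. The same two lower bounds hold for the worst-case value of $\Delta_n$.*

**THEOREM 6.2.** *Fix $p>2$ and $0<\alpha<1$, and let $b=b_n$ satisfy $\varepsilon(\log n)^{1/4}\to\infty$. There are finite monotone families, depending on $n$ and satisfying (1.1) with $F$ uniform, for which*
$$\mathrm{CP}_n(1)\to0\qquad\text{and}\qquad\mathrm{CP}_n(\sigma_n)\to0,$$
*while the coverage of the pointwise bootstrap intervals tends to $1-\alpha$ uniformly in $t$.*

Both proofs use a monotone class with a highly concentrated Gaussian maximum. The construction adapts Nazarov's (2003) random polytope, with sparse positive normals in the manner of Talagrand's (1996) random increasing sets.

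**LEMMA 6.1.** *Let $d\ge1$ be an integer and $r=d^{1/2}$. There is a finite class $\mathcal L_d$ of nondecreasing functions with mean $0$ and variance $1$, bounded in absolute value by $2^{d^2}-1$ and constant on each of $(0,4^{-d^2}]$ and $(\frac12,1)$, such that $M=\max_{\ell}B(\ell)$ satisfies*
$$P\{M>r\}\ge c,\qquad P\{M>r+x/r\}\le2e^{-x}\quad(x\ge0).\tag{6.1}$$
*If $\Psi$ is the distribution function of $M$ or of $\max_\ell|B(\ell)|$, and $\Psi(x)\le u<1$, then*
$$\Psi(x-y)\le\Psi(x)e^{-c_ury},\qquad y\ge0.\tag{6.2}$$
*Here $c>0$ is absolute and $c_u>0$ depends only on $u$.*

**PROOF.** For $1\le j\le d^2$ let $e_j$ be the standardized indicator of $((1+4^{j-1})^{-1},1)$. Then $|e_j|\le2^{j-1}$ and $\langle e_i,e_j\rangle=2^{-|i-j|}$.

Divide the indices into $d$ blocks of length $d$. Form $S$ by choosing one index uniformly and independently from each block. Let $\ell_S$ be $\sum_{j\in S}e_j$ divided by its $L^2$ norm, which is at least $r$.

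For an independent copy $S'$, the correlation $\varrho=\langle\ell_S,\ell_{S'}\rangle$ satisfies
$$0\le r^2\varrho\le\sum_{j\in S'}a_j,\qquad a_j=\sum_{i\in S}2^{-|i-j|}\le3,\qquad\sum_ja_j\le3d.$$
Multiplying over the blocks gives
$$E(e^{2r^2\varrho}\mid S)\le\exp\Big(Cd^{-1}\sum_ja_j\Big)\le C.\tag{6.3}$$

Write $\bar\Phi=1-\Phi$. Standard normal variables with correlation $\varrho\ge0$ satisfy
$$P\{Z>r,Z'>r\}\le C\bar\Phi(r)^2e^{2r^2\varrho}.\tag{6.4}$$
For $\varrho\le1/2$, bound the quadratic form in the density below by its tangent plane at $(r,r)$. This gives $Cr^{-2}e^{-r^2/(1+\varrho)}$, which suffices. For $\varrho>1/2$, the bound $\bar\Phi(r)$ suffices.

Take $\lceil1/\bar\Phi(r)\rceil$ independent copies of $S$, and count those with $B(\ell_S)>r$. For every realization of the sets, this count has mean in $[1,2]$. By (6.3) and (6.4), some realization gives it second moment at most $C$. Use that realization for $\mathcal L_d$. The second moment inequality gives the first part of (6.1), and a union bound gives the second.

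For (6.2) we may assume $u\ge1-c$. By (6.1), the $u$ and $(1+u)/2$ quantiles of $\Psi$ both lie in $[r,r+C_u/r]$. The average slope of $\log\Psi$ between them is thus at least $c_ur$. Since Gaussian measure is log-concave, $\log\Psi$ is concave, and (6.2) follows. □

For $0<\lambda\le4^{-p}$ put
$$g(s)=n^{1/2}\big(\lambda/n-\mathbf 1\{s\le\lambda/n\}\big).$$
Let $N$ and $N^*$ count the observations and the resampled points in $(0,\lambda/n]$. Then
$$\alpha_n(g)=\lambda-N,\qquad\alpha_n^*(g)=N-N^*,\qquad\|\varepsilon g\|_p\le b/2.$$
If $2^{d^2}-1\le b/2$, the functions $\ell$ and $\ell+\varepsilon g$, $\ell\in\mathcal L_d$, form a $b$-class, because $\langle\ell,g\rangle\ge0$.

**PROOF OF THEOREM 6.1.** Constants may now depend on $\alpha$, but not on $\lambda$. Let $\gamma=L^{1/4}$ in the general case and $\gamma=1$ in the ordered case, and put $\eta=\gamma\varepsilon$. We shall choose $\lambda$ small and then $\eta_0$ small. For large $n$ we have $\eta\le\eta_0$ at $b=2$. By decreasing $b$ until $\eta=\eta_0$ if necessary, it suffices to treat $\eta\le\eta_0$.

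In the general case take the largest $d$ with $2^{d^2}-1\le b/2$. In the ordered case take $d=1$. The class then has two members, and is convexly ordered and $2$-guided. In both cases $r\asymp\gamma$.

Let $\Psi$ be the distribution function of $\max_\ell|B(\ell)|$. Define $x_-<x_+$ by $\Psi(x_-)=(1-\alpha)/2$ and $\Psi(x_+)=1-\alpha/2$. Then $x_-\ge c$, and $x_+-x_-\le C$ by (6.2). Hence $x_+/x_-\le C_0$. With $\theta=\varepsilon/x_-$, take as kernels
$$\ell\quad\text{and}\quad(\ell+\varepsilon g)/(1+\theta),\qquad\ell\in\mathcal L_d.$$

Put
$$\Psi(x;v)=P\{|B(\ell)|\le x,\ |B(\ell)+\varepsilon v|\le(1+\theta)x,\ \ell\in\mathcal L_d\}$$
and $\chi(x,v)=\Psi(x)-\Psi(x;v)\ge0$. By symmetry,
$$\Psi(x;v)=P\{-x\le B(\ell)\le x-(\varepsilon|v|-\theta x)^+,\ \ell\in\mathcal L_d\}.$$
Thus (3.2) gives
$$\chi(x,v)\le C\eta(|v|-1)^+,\qquad x\ge x_-.\tag{6.5}$$
For $x_-\le x\le x_+$ and $|v|\ge C_0+1$, symmetry and (6.2) give
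$$\chi(x,v)\ge\tfrac12\{\Psi(x)-\Psi(x-\varepsilon)\}\ge c\eta.\tag{6.6}$$

We now use Step 1 of the proof of Theorem 4.1. Its cutoff $a=k_*/n$ satisfies $b^2a\le\varepsilon^{2+4\tau}$. In particular, $\lambda/n\le a\le b^{-2}\le4^{-d^2}$. Therefore $g^\circ=0$, and each $\ell^\dagger$ is a combination of the two tail indicators, with coefficients at most $b$ in absolute value. Since $na\ge1$, Rosenthal's inequality gives
$$\Big|\max_\ell|D(\ell^\dagger)|\Big|_q\le Cba^{1/2}\le C\varepsilon^{1+2\tau},\qquad D=\alpha_n,\ \alpha_n^*,\ B.$$
In (4.2), use the Lipschitz property to replace these small vectors by an independent copy of $(B(\ell^\dagger))$. Put $T=\|r_n\|$, $T^*=\|r_n^*\|$ and $\omega=C\eta\varepsilon^\tau$. Outside an event of probability $\omega$ we obtain, for all $x\ge0$,
$$\begin{aligned}|P\{T\le x\mid\mathcal E\}-\Psi(x;N-\lambda)|&\le\omega,\\|P^*\{T^*\le x\}-E^*\Psi(x;N^*-N)|&\le\omega.\end{aligned}\tag{6.7}$$

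Choose $z_N$, a function of $N$, so that $E^*\Psi(z_N;N^*-N)=1-\alpha-2\omega$. For small $\eta_0$ we have $z_N\ge x_-$. By (6.7), $c_n\ge z_N$ outside the exceptional event, and so
$$\mathrm{CP}_n(1)-(1-\alpha)\ge E\chi(z_N,N^*-N)-E\chi(z_N,N-\lambda)-5\omega.$$

When $N=1$, (6.5) gives $\Psi(z_1)\le1-\alpha+C\eta$, so $z_1\le x_+$ for small $\eta_0$. For large $n$,
$$P\{N=1,\ N^*\ge C_0+2\}\ge c\lambda,\qquad E(|N-\lambda|-1)^+\le E(N-1)^+\le\lambda^2.$$
Hence (6.5) and (6.6) yield
$$\mathrm{CP}_n(1)-(1-\alpha)\ge\eta\,(c\lambda-C\lambda^2-C\varepsilon^\tau).$$
Choosing first $\lambda$ and then $\eta_0$ small proves the assertion about coverage.

For $\Delta_n$, take instead $\theta=\varepsilon/(2x_-)$ and the band $\{\|z\|\le x_-\}$. Up to $O(\omega)$, its probability under $r_n$ is $\Psi(x_-)-E\chi(x_-,N-\lambda)$. By the same replacement in $E\varphi_A(W)$, its Gaussian probability is $\Psi(x_-)-E\chi(x_-,B(g))$ up to $O(\omega)$.

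The first expectation is at least $c\eta\lambda$, by the argument for (6.6) on $\{N=1\}$. Since $\operatorname{Var}B(g)\le\lambda$, the second is at most $C\eta E(|B(g)|-\frac12)^+\le C\eta\lambda^2$. The conclusion follows as before. □

**PROOF OF THEOREM 6.2.** Decreasing $b$, we may assume that also $\varepsilon\to0$. Take the largest $d$ with $2^{d^2}\le\min\{b/2,n^{1/12}\}$. Then $r\asymp(\log n)^{1/4}$, so $\varepsilon r\to\infty$. Let $\lambda=(\varepsilon r)^{-1/2}$, and use the kernels $\ell+\varepsilon g$, $\ell\in\mathcal L_d$.

A single kernel is a convexly ordered family. By Theorem 4.1(ii), every pointwise interval has coverage error at most $C\varepsilon\to0$.

The event $\{N=0\}$ has probability tending to one. On it, $g$ is constant on the sample. Both bands then have the same widths as for the kernels $\ell$, whereas $r_n=(\alpha_n(\ell)+\varepsilon\lambda)$.

Apply Theorem 4.1(i) and (4.7) to $\mathcal L_d$, with exponent $3$ and moment bound $n^{1/12}$. For that class,
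$$\Delta_n\to0,\qquad\Delta_n^*\to_P0,\qquad\sup|\sigma_n-1|=O_P(n^{-1/6}).$$
By (6.1), all half-widths of both bands are at most $n^{-1/2}(r+C/r)$ with probability tending to one. By (6.2), each coverage probability is therefore at most
$$P\{M\le r+C/r-\varepsilon\lambda\}+o(1)\le C\exp\{-c(\varepsilon r)^{1/2}\}+o(1)\to0.\qquad\square$$

## APPENDIX

**Gaussian surface area with normals in a cone.** Let $Z$ be a standard normal vector in a Euclidean space, and let $\Pi$ be the projection onto a closed convex cone $\mathcal C$. Its statistical dimension [Amelunxen, Lotz, McCoy and Tropp (2014)] is
$$\delta=E|\Pi Z|^2=E\big(\sup\{\langle u,Z\rangle:u\in\mathcal C,\ |u|\le1\}\big)^2.$$
The first step below is Nazarov's (2003). When $\mathcal C$ is the whole space, the second is the convex influence bound discussed by Nadimpalli and Pascale (2025). We use the vector field $\Pi$ in place of the identity.

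**PROPOSITION A.** *Let $u_1,\dots,u_m\in\mathcal C$ be unit vectors, no two opposite, and put $\Psi(y)=P\{\langle u_i,Z\rangle\le y_i,\ i\le m\}$. For $x\ge0$,*
$$\Psi(y+x\mathbf 1)-\Psi(y)\le\{2+(2\delta)^{1/4}\}x,\qquad\Psi(e^xy)-\Psi(y)\le(2\delta)^{1/2}x.$$

**PROOF.** Deleting redundant constraints, assume the $u_i$ are distinct. Then $\Psi$ is continuously differentiable, and $g_i=\partial_i\Psi(y)$ is the Gaussian surface measure of the $i$th facet of the polyhedron $\mathcal P=\{z:\langle u_i,z\rangle\le y_i,\ i\le m\}$. It suffices to bound $S=\sum g_i$ and $\sum y_ig_i$ for every $y$.

The outward prisms erected on the facets are disjoint, by uniqueness of the nearest point of $\mathcal P$. Hence $\sum g_i\bar\Phi(y_i)/\phi(y_i)\le1$, where $\phi$ is the standard normal density. The ratio $\bar\Phi(t)/\phi(t)$ is at least $1/(1+t^+)$ and at least $t^-$. Thus
$$\sum g_i/(1+y_i^+)\le1,\qquad\sum g_iy_i^-\le1.\tag{A.1}$$

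Since $z-\Pi z$ lies in the polar cone, on the $i$th facet we have $y_i=\langle u_i,z\rangle\le\langle u_i,\Pi z\rangle$. The divergence theorem gives
$$\sum y_ig_i\le E\big[\mathbf 1_{\mathcal P}(Z)\{\operatorname{div}\Pi(Z)-\langle Z,\Pi Z\rangle\}\big].$$
For a Lipschitz field, the second-order Stein identity [see Bellec and Zhang (2021)] states that
$$E\{\operatorname{div}\Pi(Z)-\langle Z,\Pi Z\rangle\}^2=E|\Pi Z|^2+E\operatorname{tr}\{\Pi'(Z)^2\}.$$
Almost everywhere, $\Pi'$ is symmetric with eigenvalues in $[0,1]$. Also $E\operatorname{tr}\Pi'(Z)=E\langle Z,\Pi Z\rangle=\delta$. The right side is therefore at most $2\delta$, and
$$\sum y_ig_i\le(2\delta)^{1/2}.$$

Finally, (A.1) and the Cauchy–Schwarz inequality give
$$S^2\le\sum g_i(1+y_i^+)\le S+1+(2\delta)^{1/2}.$$
Hence $S\le2+(2\delta)^{1/4}$. Integrating along the two paths completes the proof. □

## REFERENCES

AMELUNXEN, D., LOTZ, M., MCCOY, M. B. and TROPP, J. A. (2014). Living on the edge: Phase transitions in convex programs with random data. *Inf. Inference* **3** 224–294.

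BALL, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* **10** 411–420.

BELLEC, P. C. and ZHANG, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49** 1864–1903.

BICKEL, P. J. and FREEDMAN, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* **9** 1196–1217.

CATTANEO, M. D., MASINI, R. P. and UNDERWOOD, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2016). Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. *Stochastic Process. Appl.* **126** 3632–3651.

CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45** 2309–2352.

CHERNOZHUKOV, V., CHETVERIKOV, D., KATO, K. and KOIKE, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

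CSÖRGŐ, M., HORVÁTH, L. and KOKOSZKA, P. (2000). Approximation for bootstrapped empirical processes. *Proc. Amer. Math. Soc.* **128** 2457–2464.

CSÖRGŐ, S. and MASON, D. M. (1989). Bootstrapping empirical functions. *Ann. Statist.* **17** 1447–1471.

EFRON, B. (1979). Bootstrap methods: Another look at the jackknife. *Ann. Statist.* **7** 1–26.

GIESSING, A. (2023). Gaussian and bootstrap approximations for suprema of empirical processes. arXiv:2309.01307.

LOPES, M. E., LIN, Z. and MÜLLER, H.-G. (2020). Bootstrapping max statistics in high dimensions: Near-parametric rates under weak variance decay and application to functional and multinomial data. *Ann. Statist.* **48** 1214–1229.

LOPES, M. E. and MASINI, R. (2026). High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

MASON, D. M. and VAN ZWET, W. R. (1987). A refinement of the KMT inequality for the uniform empirical process. *Ann. Probab.* **15** 871–884.

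NADIMPALLI, S. and PASCALE, C. (2025). On the maximal Gaussian perimeter of convex sets, revisited. arXiv:2508.20079.

NAZAROV, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis. Lecture Notes in Math.* **1807** 169–187. Springer, Berlin.

PAULAUSKAS, V. and RAČKAUSKAS, A. (1989). *Approximation Theory in the Central Limit Theorem: Exact Results in Banach Spaces*. Kluwer, Dordrecht.

TALAGRAND, M. (1996). How much are increasing sets positively correlated? *Combinatorica* **16** 243–258.
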